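# When Can a Crosswalk Study Refute Harmonizability? Sharp Thresholds for Binomial Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test scores are harmonizable if their latent traits are increasing functions of one another. We study how far this assumption can be checked from paired binomial scores. We consider traits that differ, on the arcsine scale, by an independent symmetric specific factor of size $s$, where the common factor has a fixed trigonometric polynomial density. For two long tests with $D$ items in total and a specific factor of maximal size $s$, there is a sharp threshold at $s=\pi/D$. Below it, a harmonizable model reproduces the joint score distribution exactly. Above it, and for $s\ll(D\log D)^{-1/2}$, we find the logarithm of the sample size needed to refute harmonizability, including its leading constant. For $d$ tests of $N$ items, the threshold has order $N^{-(d-1)}$ for uniform specific factors and $N^{-(d-1/2)}$ for normal ones. We find the order of the logarithmic sample size from these thresholds up to $s=N^{-1/2-\eta}$, for any $\eta>0$. A direct extension of the feasibility test of Wilkins-Reeves, Chen and Chan attains all of these bounds.

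**Keywords:** Data Harmonization, Binomial Mixture, Feasibility Test, Latent Trait Model, Lower Bound.

## 1. Introduction

Converting scores between two cognitive tests makes sense only if the tests measure a common trait. Wilkins-Reeves, Chen and Chan (2021), henceforth WCC, formalize this by calling two scores *harmonizable* when one latent trait is an increasing function of the other. Under this assumption they convert between two 30-point tests in the National Alzheimer's Coordinating Center (NACC) data. They validate the conversion on a crosswalk study of 420 people who took both tests.

WCC give feasibility tests for the measurement model, but not for harmonizability itself. They note that the assumption may be examined in studies of people who complete both tests, and that real traits may be only highly correlated. This raises two questions. How far can the traits depart from harmonizability before the scores reveal it? Beyond that point, how large must a crosswalk study be?

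Testing for a common trait has a long history. Lord (1957) and Kristof (1973) treat linear relations between true scores, and Lord (1965) considers nonlinear ones. Kalish et al. (2016) test whether finitely many latent means have a common order. For binomial mixtures with $N$ items and $n$ subjects, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain the Wasserstein estimation rates $1/N$ and $1/\sqrt{N\log n}$. Kania, Wasserman and Balakrishnan (2025) obtain the same rates for testing fit to a given mixing distribution. Their lower bounds do not place either of two indistinguishable laws on a monotone curve, and Wasserstein upper bounds say nothing below the scale $1/N$. We know of no earlier lower bound for testing harmonizability.

In this paper we answer both questions for a one-factor model with small specific factors. For two tests and bounded factors we find exact leading constants. For normal factors, or for three or more tests, we show that violations remain detectable far below the scale $1/N$, and we determine how far.

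The proofs borrow ideas from other areas. Replacing independent noise by a deterministic sawtooth is the mechanism of Widrow's quantization theorem (Widrow, Kollár and Liu, 1996). Locating support points with a polynomial that is positive only in a small region follows Yudin (1995). Passing from a covering property to the length of a curve follows the treatment of design curves by Ehler and Gröchenig (2023).

We first describe the model, then state the results and illustrate them at the dimensions of the NACC crosswalk. Proofs are in the supplement.

## 2. Methods

We work within one covariate stratum. Each of $n$ independent subjects takes $d\ge2$ tests and has latent traits $\gamma=(\gamma_1,\dots,\gamma_d)\in[0,1]^d$ with law $P$.

**Definition 2.1 (Harmonizable laws).** A law is **harmonizable** if its support is a chain, that is, any two support points are ordered in the same way in all coordinates, with ties allowed. We denote the set of these laws by $\mathcal H$.

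**Remark.** WCC also require continuous traits and invertible links. Our theorems hold under either definition. Our test is valid over the larger class $\mathcal H$. The harmonizable laws in our lower bounds lie on strictly increasing curves, and smoothing them along the curve gives laws of WCC's type with arbitrarily close score distributions.

### 2.1 Measurement Assumption Model

Given $\gamma$, the scores $Y_k\sim\mathrm{Bin}(N_k,\gamma_k)$ are independent. Let $D=\sum_kN_k$ be the number of items and $m=\prod_k(N_k+1)$ the number of possible score vectors. We use the variance-stabilizing scale $\gamma_k=\sin^2(\theta_k/2)$, on which the measurement error has size about $N_k^{-1/2}$. The score distribution is $p_P(y)=\mathbb E_P\,b_y(\theta)$, where

$$b_y(\theta)=\prod_{k=1}^d\binom{N_k}{y_k}\sin^{2y_k}(\theta_k/2)\cos^{2(N_k-y_k)}(\theta_k/2).$$

By sufficiency, repeated administrations of a test at constant ability simply multiply $N_k$. Our results therefore also cover the repeated observations used in WCC's higher-order tests.

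### 2.2 Latent Trait Models

To model highly correlated traits, let $P_s$ be the law of $\gamma$ when

$$\theta_1=U,\qquad\theta_k=U+sV_k\quad(k=2,\dots,d).$$

The specific factors $V_k$ are i.i.d., symmetric and independent of $U$. The common factor $U$ has density $f/(2\pi)$ on $[-\pi,\pi]$, where $f$ is a cosine polynomial of degree $r$. For example, $\gamma_1$ may be $\mathrm{Beta}(a+\frac12,b+\frac12)$ for nonnegative integers $a,b$, with $r=a+b$. Both $f$ and the law of $V_k$ stay fixed as $s>0$ and the $N_k$ vary.

## 3. Model diagnostics with paired observations

### 3.1 Feasibility test of harmonizability

Let $n^*(P)$ be the least $n$ for which some test has level $0.05$ over $\mathcal H$ and power at least $0.95$ at $P$. We set $n^*(P)=\infty$ if there is none. The test may depend on $P$.

Let $\hat p$ be the empirical score distribution. Following WCC, we define the *feasibility test* to reject when

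$$\inf_{Q\in\mathcal H}\mathrm{KL}(\hat p\,\|\,p_Q)>20m/n.$$

**Proposition 3.1.** *Let $\Delta(P)=\inf_{Q\in\mathcal H}\|p_P-p_Q\|_1$. The feasibility test has level $0.05$, and it has power at least $0.95$ at $P$ whenever $n>160m/\Delta(P)^2$. Conversely, for every $Q\in\mathcal H$,*

$$n^*(P)\ge\max\left\{\frac1{\|p_Q-p_P\|_1},\ \frac1{\chi^2(p_Q\|p_P)}\right\}.$$

### 3.2 Two tests with a bounded specific factor

For $0\le x\le1$ define

$$I(x)=(1+x)\log(1+x)+(1-x)\log(1-x).$$

The ratio $I(x)/x^2$ increases continuously from $1$ to $2\log2$.

**Theorem 3.2.** *Let $d=2$ and $\operatorname{ess\,sup}|V_2|=1$.*

*(a) If $s<\pi/(D+r+1)$, then $p_{P_s}=p_Q$ for some $Q\in\mathcal H$, so $n^*(P_s)=\infty$.*

*(b) If $\min(N_1,N_2)\to\infty$, $\liminf sD>\pi$ and $s^2D\log D\to0$, then*

$$\log n^*(P_s)=(1+o(1))\,D\,I\!\left(\frac{\pi}{sD}\right),$$

*and the feasibility test attains this exponent.*

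When also $sD\to\infty$, the required sample size is $\exp\{(\pi^2+o(1))/(s^2D)\}$.

**Remark.** This cost comes from not knowing the link. Under the hypothesis $\gamma_1=\gamma_2$, a sample of size $O(s^{-4})$ suffices. Indeed, for $N_k\ge2$ the quantity $(\gamma_1-\gamma_2)^2$ has an unbiased estimator bounded by $2$, and its mean under $P_s$ has order $s^2$.

**Remark.** Bounding the slope of the link does not remove the phenomenon. If $V_2$ is uniform and $s\le\pi/(4(D+r+1))$, the law $Q$ in (a) can keep the distribution of $\gamma_1$ and have link slopes in $[1/2,3/2]$ on the $\theta$ scale.

For large samples, these alternatives are least favourable up to constants. Let $W_1$ be the Wasserstein distance between laws of $\theta\in[0,\pi]^2$.

**Corollary 3.3.** *There are constants $c,C>0$ such that the following holds for $d=2$, $N_1=N_2=N$ large and $n\ge N^{17}$. Put $\varrho=1/N+1/\sqrt{N\log n}$. The feasibility test has power at least $0.95$ at every $P$ with $W_1(P,\mathcal H)\ge C\varrho$, whereas $n^*(P)>n$ for some $P$ with $W_1(P,\mathcal H)\ge c\varrho$.*

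### 3.3 Normal specific factors and larger batteries

A monotone curve can imitate one bounded specific factor by moving back and forth across its range. To imitate normal tails, or several factors at once, it must travel much farther. This changes the order of the threshold.

**Theorem 3.4.** *Let all $N_k=N$ and $f(\pi/2)>0$. Assume one of the following:*

- *the $V_k$ are uniform on $[-1,1]$, $d\ge3$ and $\beta=d-2$;*
- *the $V_k$ are standard normal, $d\ge2$ and $\beta=d-3/2$.*

*For each $\eta>0$ there are positive $c,C,N_0$, depending only on $d,f,\eta$, such that the following hold for $N\ge N_0$.*

*(a) If $s\le cN^{-1-\beta}$, then $p_{P_s}=p_Q$ for some $Q\in\mathcal H$.*

*(b) If $CN^{-1-\beta}\le s\le N^{-1/2-\eta}$, then $c\Lambda\le\log n^*(P_s)\le C\Lambda$, where*

$$\Lambda=\max\left\{\left(\frac{\log^\beta N}{s\sqrt N}\right)^{2/(2\beta+1)},\ \frac{\log N}{(sN)^{1/\beta}}\right\}.$$

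*The feasibility test attains the upper bound.*

The table gives the first cases for tests of $N$ items. The value $s=1/N$ corresponds to half a score point at the middle of the scale.

| Tests | Specific factor | Threshold for $s$ | Order of $\log n^*$ at $s=1/N$ |
|---|---|---|---|
| 2 | bounded | $\sim\pi/(2N)$ | $\infty$ |
| 2 | normal | $\asymp N^{-3/2}$ | $N^{1/2}\log^{1/2}N$ |
| 3 | uniform | $\asymp N^{-2}$ | $N^{1/3}\log^{2/3}N$ |
| 3 | normal | $\asymp N^{-5/2}$ | $N^{1/4}\log^{3/4}N$ |

## 4. Application to the NACC crosswalk design

Take $N_1=N_2=30$ and $n=420$, as in the NACC crosswalk. For illustration take $f\equiv1$ and $V_2=\pm1$; this model is not fitted to the NACC data. At the middle of the scale, each subject's two expected scores differ by about $15s$ points in a random direction.

For $s=0.05$, or about $0.75$ points, Theorem 3.2(a) shows that no sample size reveals the violation.

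For $s=0.1$, or about $1.5$ points, apply Lemma A.2 with $\omega=31$, $\tanh t=31/60$ and the sawtooth of Section A.3. This gives $Q\in\mathcal H$ with $\|p_Q-p_{P_s}\|_1<4.5\times10^{-4}$. Every level $0.05$ test on 420 subjects then has power at most $0.05+210(4.5\times10^{-4})<0.15$.

## 5. Discussion

WCC's model class can reproduce the scores of highly correlated traits exactly, and our results identify the point at which this stops. Beyond that point, in the ranges treated here, no diagnostic improves on the exponent of their feasibility approach for two tests and a bounded factor. In the other cases none improves on its order. A third test with its own independent specific factor lowers the threshold by a factor of order $N$.

The matching harmonizable model has an oscillating link. This need not be the quantile map between the true latent marginals, which is the identity when $f\equiv1$. A good fit to a crosswalk thus gives limited evidence about the latent link.

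We have treated only binomial measurement, and the exact constants concern alternatives centred on the identity link. We have not determined the constants in Theorem 3.4. The feasibility statistic requires optimization over a nonconvex class, and we make no claim about its computational cost.

## Supplement A. Proofs of Main Paper Theorems

Positive constants $c,C$ may change from line to line. They never depend on $s$, $n$ or the $N_k$.

### A.1 Proof of Proposition 3.1

Under any law $P$ we have $\mathbb E\,\mathrm{KL}(\hat p\|p_P)\le\mathbb E\,\chi^2(\hat p\|p_P)\le m/n$. Hence $\mathrm{KL}(\hat p\|p_P)\le20m/n$ with probability at least $0.95$, which gives the level.

If $n>160m/\Delta^2$, then on this event Pinsker's inequality gives $\|\hat p-p_P\|_1<\Delta/2$. For all $Q\in\mathcal H$ it follows that $\mathrm{KL}(\hat p\|p_Q)\ge\Delta^2/8>20m/n$.

Conversely, a successful test requires the total variation distance between $p_P^{\otimes n}$ and $p_Q^{\otimes n}$ to be at least $0.9$. This distance is at most $n\|p_Q-p_P\|_1/2$, and at most $\sqrt{n\chi^2(p_Q\|p_P)/2}$. ∎

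### A.2 Two lemmas

We first bound how much the mean of a polynomial can change when the score distribution changes little. For a function $g$ of the angles, $\mathbb E_Pg$ denotes its mean after each $\theta_k\in[0,\pi]$ is given an independent uniform random sign.

**Lemma A.1.** *If $g$ is a real trigonometric polynomial of degree at most $a_k\le N_k$ in $\theta_k$, then*

$$|\mathbb E_Pg-\mathbb E_Qg|\le2^dm^2\|g\|_\infty\exp\Big\{\tfrac12\sum_kN_kI(a_k/N_k)\Big\}\,\|p_P-p_Q\|_1.$$

*Proof.* Let $B_y$ be the Bernstein basis of degree $N$, and let $\mathcal L_j$ be the orthonormal Legendre polynomials on $[0,1]$. Derriennic (1981) shows that for $j\le N$,

$$(N+1)\sum_yB_y\int_0^1B_y\mathcal L_j=\lambda_j\mathcal L_j,\qquad\lambda_j^{-1}=\prod_{i=1}^j\frac{N+1+i}{N+1-i}.$$

Thus $\mathcal L_j=\sum_yc_yB_y$ with $c_y=(N+1)\lambda_j^{-1}\int B_y\mathcal L_j$. Integrating against $\mathcal L_j$ gives $\sum_yc_y^2=(N+1)/\lambda_j$.

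The last factor in the product is at most $2N+1$. For $i<j$, the logarithm of the $i$th factor is $I'(i/(N+1))\le N\int_{i/N}^{(i+1)/N}I'$. Therefore

$$\max_y|c_y|\le2(N+1)e^{NI(j/N)/2}.$$

Averaging $g$ over signs gives a polynomial in $\gamma$ of degree at most $a_k$ in $\gamma_k$. Its tensor Legendre expansion has at most $m$ terms, with coefficients bounded by $\|g\|_\infty$. Its Bernstein coefficients are therefore bounded by the factor multiplying $\|p_P-p_Q\|_1$ in the statement, and the claim follows. ∎

The next lemma constructs the harmonizable laws.

**Lemma A.2.** *Let $\omega>r$ be an integer. Let $v=(v_2,\dots,v_d)$ be continuous, piecewise linear, odd and $2\pi/\omega$-periodic, with $sv_k'>-1$. Let $T$ be a real random variable independent of $U$, and let $P'$ be the trait law given by $\theta_1=U$ and $\theta_k=U+sv_k(T)$.*

*There is a $Q\in\mathcal H$, carried by the curve $\theta_k=\theta_1+sv_k(\theta_1)$, such that $p_Q=p_{P'}$ if $\omega>D+r$. For every $t>0$ it satisfies*

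$$|p_Q(y)-p_{P'}(y)|\le\varepsilon_tq_t(y),\qquad\varepsilon_t=\frac{2\|f\|_\infty e^{rt}\cosh^Dt}{e^{\omega t}-1}.$$

*Here $q_t$ is the score distribution obtained from $P'$ by making $U$ uniform and replacing each angle $\theta_k$ by $\tau(\theta_k)=\arccos(\cos\theta_k/\cosh t)$.*

*Proof.* Given $T$, let $U^*=T+2\pi j/\omega$ with probability $f(T+2\pi j/\omega)/\omega$, for $0\le j<\omega$. These probabilities sum to one because $\omega>r$. Let $Q$ be the trait law given by $\theta_1=U^*$ and $\theta_k=U^*+sv_k(U^*)$. Each map $u\mapsto u+sv_k(u)$ is odd, commutes with translation by $2\pi$, and is an increasing homeomorphism of $[0,\pi]$. Hence $Q\in\mathcal H$.

Given $T$, put

$$G_y(u)=f(u)\,b_y\big(u,u+sv_2(T),\dots,u+sv_d(T)\big).$$

This is a trigonometric polynomial of degree at most $D+r$. Since $v(U^*)=v(T)$, averaging over the lattice gives

$$p_Q(y)-p_{P'}(y)=\mathbb E\sum_{j\ne0}\widehat G_y(j\omega)e^{ij\omega T}.$$

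The sum vanishes if $\omega>D+r$.

In general, shifting the contour gives

$$|\widehat G_y(j\omega)|\le\frac{e^{-|j|\omega t}}{2\pi}\int_{-\pi}^\pi|G_y(u\pm it)|\,du.$$

The maximum principle gives $|f(u\pm it)|\le e^{rt}\|f\|_\infty$. Also $|\sin((\theta\pm it)/2)|^2=\sin^2(\theta/2)+\sinh^2(t/2)$, and the same identity holds with cosine in place of sine. Consequently

$$|b_y(\theta_1\pm it,\dots,\theta_d\pm it)|=\cosh^D(t)\,b_y\big(\tau(\theta_1),\dots,\tau(\theta_d)\big).\tag{1}$$

Summing the geometric series in $j$ completes the proof. ∎

We record one consequence. If $\sqrt D\le\omega\le2D$, the choice $t=\omega/D$ and the inequality $\cosh t\le e^{t^2/2}$ give

$$\|p_Q-p_{P'}\|_1\le Ce^{-\omega^2/(2D)}.\tag{2}$$

### A.3 Proof of Theorem 3.2

Write $V=V_2$.

**The sawtooth and part (a).** Suppose $s<\pi/\omega$, and choose $a\in(s,\pi/\omega)$. Let $v(u)=-u/a$ on $[-a,a]$, let $v$ rise linearly from $-1$ to $1$ on $[a,2\pi/\omega-a]$, and extend it periodically. With $T=-aV$, Lemma A.2 applies and $P'=P_s$. Taking $\omega=D+r+1$ proves (a).

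For the remark on slopes, take $a=\pi/(2\omega)$ and let $T$ be uniform over a period. Then $v(T)$ is uniform on $[-1,1]$, $U^*$ has density $f/(2\pi)$ on the circle, and $|sv'|\le1/2$.

**The lower bound in (b).** Use the sawtooth with $\omega=\lceil\pi/s\rceil-1$, and choose $\tanh t=\omega/D$. Then $t$ is bounded, $\omega t\to\infty$, and $\omega t-D\log\cosh t=DI(\omega/D)/2$. Therefore

$$\chi^2(p_Q\|p_{P_s})\le Ce^{-DI(\omega/D)}\sum_y\frac{q_t(y)^2}{p_{P_s}(y)}.\tag{3}$$

The map $\tau$ is 1-Lipschitz and satisfies $\sin\tau\ge\tanh t$. Since $s^2D\to0$, eventually $\tanh t\ge6s$. Thus $q_t$ is a mixture of distributions $b(\theta')$ with $\theta'\in[0,\pi]^2$, $|\theta_1'-\theta_2'|\le s$ and $\sin\theta_k'\ge6s$.

Fix such a $\theta'$, and let $\mathcal A=\{|U-\theta_1'|\le s\}$. The zeros of $f$ have order at most $2r$, so $\mathbb P(\mathcal A)\ge cs^{2r+1}$. On $\mathcal A$, the angles $\theta=(U,U+sV)$ satisfy $|\theta_k-\theta_k'|\le3s\le\sin\theta_k$. Hence $|\cos\theta_k-\cos\theta_k'|\le6s\sin\theta_k$, and

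$$\sum_y\frac{b_y(\theta')^2}{b_y(\theta)}=\prod_{k=1}^2\left(1+\frac{(\cos\theta_k-\cos\theta_k')^2}{\sin^2\theta_k}\right)^{N_k}\le e^{36Ds^2}.$$

Now $p_{P_s}(y)\ge\mathbb P(\mathcal A)\,\mathbb E[b_y(\theta)\mid\mathcal A]$. Jensen's inequality, applied to the reciprocal and then to the square, bounds the sum in (3) by $Cs^{-2r-1}\le CD^{2r+1}$. Proposition 3.1 gives

$$\log n^*(P_s)\ge DI(\omega/D)-O(\log D).$$

This suffices, because $\omega\sim\pi/s$ and $DI(\pi/(sD))\ge\pi^2/(s^2D)\gg\log D$.

**The upper bound: test functions.** We show that any law with nearly the same score distribution as $P_s$ has two oppositely ordered support points.

Fix $\epsilon>0$ so small that $\omega=\lceil(1+\epsilon)\pi/s\rceil$ satisfies $\limsup\omega/D<1$. Constants may now depend on $\epsilon$. Choose $\rho\in((1+\epsilon)^{-1},1)$, and then $K$ with $\rho+2/\sqrt K<1$.

For $\sigma=\pm1$, let $S(v)$ be proportional to $(1+\sigma v)^\ell$, normalized by $\mathbb ES(V)^2=1$. As $\ell\to\infty$, the law of $V$ weighted by $S^2$ concentrates at $\sigma$. We may therefore fix $\ell$ so that

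$$\alpha:=\rho^2-(1+\epsilon)^{-2}-(1+K)\,\mathbb E[S(V)^2(V-\sigma)^2]>0.$$

Let $u_*\in(0,\pi)$ maximize the even function $h(u)=f(u)\sin^{2\ell+4}u$, and let $u_0$ be any point with $|u_0-u_*|\le3s$.

For $-1\le j\le\omega+1$ take the Fejér–Korovkin weights $c_j\propto\sin(\pi(j+1)/(\omega+2))$, with $\sum c_j^2=1$. They satisfy

$$\sum_{j=0}^{\omega+1}(c_j-c_{j-1})^2=2-2\cos\frac\pi{\omega+2}\le\frac{\pi^2}{\omega^2}.$$

Set $a_j=\lfloor jN_1/D\rfloor$, $a_j'=j-a_j$ and $\kappa(z)=2-2\cos z$. Define

$$F(\theta)=\sum_{j=0}^\omega c_j\exp\{ia_j(\theta_1-u_0)+ia_j'(\theta_2-u_0-\sigma s)\},$$

$$g(\theta)=|F(\theta)|^2\,S\Big(\frac{\sin(\theta_2-\theta_1)}s\Big)^2\sin^{2\ell+4}\Big(\frac{\theta_1+\theta_2}2\Big)\left[\rho^2-\frac{\kappa(\theta_1-u_0)+K\kappa(\theta_2-\theta_1-\sigma s)}{s^2}\right].$$

Then $g$ is a trigonometric polynomial with $\|g\|_\infty\le D^C$. Its degree in $\theta_k$ is at most $\omega N_k/D+C$, which is eventually at most $N_k$.

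**Bounding the mean of $g$.** After random signs are attached, $P_s$ is an equal mixture of the laws of $(U,U+sV)$ and $(U,-U-sV)$. On the second component, $|F|^2\le\omega+1$ gives

$$|g|\le C\omega\,s^{-2\ell}s^{2\ell+4}s^{-2}=O(s).$$

On the first component, at $(U,V)=(u,v)$, we have $F=\sum_jc_je^{ia_j's(v-\sigma)}e^{ij(u-u_0)}$. Since $a_j'-a_{j-1}'\in\{0,1\}$, Parseval's identity gives

$$\frac1{2\pi}\int|F|^2du=1,\qquad\frac1{2\pi}\int|F|^2\kappa(u-u_0)\,du\le\frac{\pi^2}{\omega^2}+s^2(v-\sigma)^2.$$

In particular, $|F|^2du/(2\pi)$ concentrates at $u_*$, uniformly in $v$ and $u_0$. We also have, uniformly,

$$f(u)\sin^{2\ell+4}(u+sv/2)=h(u)+o(1),\qquad S(\sin(sv)/s)=S(v)+o(1).$$

Use the concentration for the positive term of $g$. For the negative terms use $h\le h(u_*)$ and $\kappa(z)\le z^2$. This yields

$$\mathbb E_{P_s}g\ge\tfrac12h(u_*)\alpha-o(1),$$

uniformly in $u_0$ and $\sigma$.

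**Finding an oppositely ordered pair.** Suppose that $\|p_Q-p_{P_s}\|_1\le D^{-C'}e^{-DI(\omega/D)/2}$ for a sufficiently large constant $C'$. Since $I'$ is bounded on compact subsets of $[0,1)$, Lemma A.1 gives $\mathbb E_Qg>0$ for all the functions $g$ above. Thus for each $u_0$ and $\sigma$, some support point of $Q$ has angles satisfying

$$|\theta_1-u_0|\le(\rho+o(1))s,\qquad|\theta_2-\theta_1-\sigma s|\le s/\sqrt K.$$

These angles are close to $u_*$, so they lie in $(0,\pi)$.

Obtain $\theta$ from $(u_0,\sigma)=(u_*,1)$, and then $\theta'$ from $(u_0,\sigma)=(\theta_1+s,-1)$. We have

$$\theta_1'-\theta_1\ge(1-\rho-o(1))s>0,\qquad\theta_2'-\theta_2\le\big(\rho+2/\sqrt K-1+o(1)\big)s<0.$$

Hence $Q\notin\mathcal H$, and so $\Delta(P_s)\ge D^{-C'}e^{-DI(\omega/D)/2}$. By Proposition 3.1, the feasibility test succeeds once $\log n\ge DI(\omega/D)+C\log D$. Letting $\epsilon\downarrow0$ completes the proof. ∎

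### A.4 Proof of Corollary 3.3

The upper bound follows the approximation argument of Vinayak et al. (2019). Let $a=\lfloor\min\{N,\sqrt{N\log n}/4\}\rfloor$. By Jackson's theorem, a 1-Lipschitz function on $[0,\pi]^2$ is uniformly within $C/a$ of a cosine polynomial of degree at most $a$ in each variable. Kantorovich duality and Lemma A.1 give

$$W_1(P,Q)\le C/a+CN^4n^{1/8}\|p_P-p_Q\|_1.$$

If $W_1(P,\mathcal H)\ge2C/a$, then $\Delta(P)\ge N^{-5}n^{-1/8}$. Proposition 3.1 applies because $n\ge N^{17}$ and $N$ is large.

For the lower bound take $f\equiv1$, $V$ uniform, $\omega=\min\{2N+1,\lceil4\sqrt{N\log n}\rceil\}$ and $s=\pi/(2\omega)\asymp\varrho$. The sawtooth construction gives $\Delta(P_s)=0$ if $\omega=2N+1$, and otherwise (2) gives $\Delta(P_s)\le Cn^{-4}$. Hence $n^*(P_s)>n$.

Under $P_s$, the angles in $[0,\pi]^2$ have density at most $C/s$. A chain meets $O(1/\delta)$ squares of a grid of mesh $\delta$, so its $\delta$-neighbourhood has area $O(\delta)$. For $\delta=cs$ with $c$ small, this neighbourhood has probability at most $1/2$. Therefore $W_1(P_s,\mathcal H)\ge cs/2$. ∎

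### A.5 Proof of Theorem 3.4

Let $\psi$ be the density of $V=V_2$. For an integer $J\ge1$, put $L=1$ in the uniform case and $L=\sqrt J$ in the normal case, and let $\delta=L/J$. In both cases $LJ^{d-2}=J^\beta$. We need two further lemmas.

**Lemma A.3.** *There is an absolute constant $A_0$ with the following property. For all $J\ge1$ and $s>0$, some symmetric random variable $V'$, taking at most $4J+2$ values in $[-A_0L,A_0L]$, satisfies $\mathbb Ee^{ijsV'}=\mathbb Ee^{ijsV}$ for all integers $|j|\le J$.*

*Proof.* Let $G(v)$ be a real trigonometric polynomial of degree at most $J$ in $sv$ that is nonnegative on $[-A_0L,A_0L]$. It suffices to show that $\mathbb EG(V)\ge0$. Separation and Carathéodory's theorem then give a matching law with at most $2J+1$ atoms, which we symmetrize. The uniform case is immediate.

For the normal case we use the Turán–Nazarov inequality (Nazarov, 1994). For a linear combination $G$ of $k$ functions $e^{i\lambda v}$ with real $\lambda$, an interval $\mathcal I$ and a set $E\subset\mathcal I$ of positive measure, it states that

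$$\sup_{\mathcal I}|G|\le(C|\mathcal I|/|E|)^{k-1}\sup_E|G|,$$

with $C$ absolute.

Put $M=\int_{-\sqrt J}^{\sqrt J}G$. By Markov's inequality, $0\le G\le M/\sqrt J$ on a subset of $[-\sqrt J,\sqrt J]$ of measure at least $\sqrt J$. Hence $|G(\pm z\sqrt J)|\le(Cz)^{2J}M/\sqrt J$ for $z\ge1$, and

$$\sqrt{2\pi}\,\mathbb EG(V)\ge Me^{-J/2}-2M\int_{A_0}^\infty(Cz)^{2J}e^{-Jz^2/2}\,dz.$$

This is nonnegative if $A_0\ge2$ is so large that $(Cz)^2e^{-z^2/2}\le e^{-z}$ for $z\ge A_0$. ∎

**Lemma A.4.** *There is an absolute constant $C_0$ such that, for large $J$ and $|z|\le L/2$, some polynomial $S$ of degree at most $J$ satisfies*

$$\int S^2\psi=1,\qquad\int(w-z)^2S(w)^2\psi(w)\,dw\le C_0^2\delta^2,\qquad|S(w)|\le(J+1)(2|w|+2\sqrt J)^J.$$

*In the uniform case, also $|S|\le J+1$ on $[-1,1]$.*

*Proof.* Let $e_j$ be the orthonormal polynomials of $\psi$. Then $e_J$ has two distinct zeros $z',z''$ within $C_0\delta$ of $z$. In the uniform case, this holds because the zeros are $\cos t_i$ with $i-\frac12<(J+\frac12)t_i/\pi<i$ (Szegő, 1975, Theorem 6.21.2). In the normal case, apply Sturm comparison on $[-\sqrt J,\sqrt J]$ to the equation $y''+(J+\frac12-w^2/4)y=0$, which is solved by $e^{-w^2/4}e_J(w)$.

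Take $S$ proportional to $e_J(w)/((w-z')(w-z''))$. Gauss quadrature at the zeros of $e_J$ is exact for $S^2$ and $(w-z)^2S^2$, and only $z'$ and $z''$ contribute. This proves the moment bound.

The coefficients of $S$ in the basis $e_j$ have squares summing to one. The three-term recurrence has off-diagonal coefficients in $[1/2,\sqrt J]$, so $|e_j(w)|\le(2|w|+2\sqrt J)^j$ for $j\le J$. In the uniform case $|e_j|\le\sqrt{2j+1}$ on $[-1,1]$. The pointwise bounds follow. ∎

We now prove the theorem.

**Discretizing the specific factors.** Let $P'$ be obtained from $P_s$ by replacing the $V_k$ with independent copies of $V'$. We compare the score distributions by replacing one coordinate at a time.

Fix a function of the scores bounded by one, and condition on $U$ and the other specific factors. Its conditional mean is a trigonometric polynomial in $z=sV_k$ of degree at most $N$. By symmetry only its even part matters, and this has the form $\sum_{j=0}^Ng_j\xi^j$ with $\xi=\sin^2(z/2)$.

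For complex $z$, the one-variable form of (1) bounds this polynomial by

$$\cosh^N(\operatorname{Im}z)\le(1+2|\xi|)^N\le e^{2N|\xi|}.$$

Cauchy's estimate on $|\xi|=j/(2N)$ gives $|g_j|\le(2eN/j)^j$. The moments of $\xi$ under $V$ and $V'$ agree up to order $J$. For $j>J$, both lie in $[0,(Cs^2j)^j]$. Thus

$$\|p_{P_s}-p_{P'}\|_1\le d\sum_{j=J+1}^N(CNs^2)^j.\tag{4}$$

This is zero when $J=N$. It is at most $dN^{-\eta J}$ when $s\le N^{-1/2-\eta}$ and $N$ is large.

**The curve and part (a).** The vector $(V_2',\dots,V_d')$ takes values in a product grid. Start at the origin, visit the grid in lexicographic order, and return to the origin. This polygon has length at most $CLJ^{d-2}=CJ^\beta$.

Let $v$ traverse the polygon at constant speed on $[0,\pi/\omega]$, and extend $v$ to be odd and $2\pi/\omega$-periodic. Let $T$ be the first time it visits $(V_2',\dots,V_d')$. For a constant $c_0=c_0(d)$, Lemma A.2 applies to $P'$ whenever $\omega>r$ and

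$$s\omega J^\beta\le c_0.\tag{5}$$

Taking $J=N$ and $\omega=dN+r+1$ proves (a).

**The lower bound in (b).** Put $\omega_0=\min\{N,\sqrt{N\Lambda}\}$ and $J_0=\Lambda/\log N$. The definition of $\Lambda$ and the range of $s$ give

$$s\omega_0J_0^\beta=1,\qquad\Lambda\ge N^{2\eta/(2\beta+1)}.\tag{6}$$

Take $\omega=\lceil(d+1)\omega_0\rceil$ and $J=\lfloor c_1J_0\rfloor$, with $c_1$ small enough for (5). If $\omega_0=N$, then $\omega>D+r$ and $p_Q=p_{P'}$. Otherwise (2) gives $\|p_Q-p_{P'}\|_1\le Ce^{-\Lambda}$. Together with (4),

$$\|p_Q-p_{P_s}\|_1\le Ce^{-\Lambda}+dN^{-\eta J}\le e^{-c\Lambda}.$$

Proposition 3.1 gives the lower bound.

**The upper bound: parameters.** Now take $\omega=\lfloor\omega_0/8\rfloor$ and $J=\lceil AJ_0\rceil$. The constant $A\ge1$ will depend only on $d$ and $f$. In the estimates below, only constants written $C_A$ depend on $A$.

If $\Lambda\le N$ then $J_0\le N/\log N$, and otherwise $J_0=(sN)^{-1/\beta}$. Given $A$, we can therefore choose the constants in the theorem so that $J\le N/(8d)$. By (6) and $\beta\ge1/2$, uniformly over the range of $s$,

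$$J\to\infty,\qquad J/\omega^2\to0,\qquad sJ\le C_A\sqrt J/\omega\to0.\tag{7}$$

**Bounding the latent density.** Use the coordinates $x_k=\cos\theta_k$ and, for $k\ge2$, $w_k=(x_k-x_1)/s$. Let $B=\prod_{k=1}^d(1-x_k^2)$, and let $\mu$ be $B$ times the density of $(x_1,w)$ under $P_s$. With $u=\arccos x_1$, a change of variables gives

$$\mu(x_1,w)=\frac{f(u)}\pi\sqrt B\,\prod_{k=2}^d\ \sum_{v:\,\cos(u+sv)=x_k}\psi(v)$$

for $x\in(-1,1)^d$, and $\mu=0$ elsewhere.

The values $v$ in each sum form two arithmetic progressions of step $2\pi/s$. They all satisfy $|v|\ge|w_k|$, since cosine is 1-Lipschitz. Hence

$$\mu(x_1,w)\le C\,\mathbf 1\{|x_1|\le1\}\prod_{k=2}^d\psi(w_k).\tag{8}$$

Call $z\in\mathbb R^d$ a *centre* if $|z_1|\le1/(4\sqrt J)$ and $|z_k|\le L/2$ for $k\ge2$. Consider the box

$$|x_1-z_1|\le2C_0/\omega,\qquad|w_k-z_k|\le2C_0\delta\quad(k\ge2).$$

By (7), for large $N$ we have $|w_k|\le3L/4$ and all $|x_k|\le1/(2\sqrt J)$ on this box. The solution $v=(\arccos x_k-u)/s$ then satisfies $v^2\le w_k^2/(1-1/(4J))$. This implies $\psi(v)\ge e^{-1/6}\psi(w_k)$ in both cases. Since $f(\pi/2)>0$,

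$$\mu(x_1,w)\ge c\prod_{k=2}^d\psi(w_k)\quad\text{on the box}.\tag{9}$$

**Test functions.** For each centre $z$ and each $k\ge2$, take $S_k$ from Lemma A.4 at $z_k$. Take $R$ from the uniform case of that lemma at $z_1$, with degree $\omega$ in place of $J$. Put

$$W=R(x_1)^2\prod_{k=2}^dS_k(w_k)^2,\qquad\Psi=\omega^2(x_1-z_1)^2+\sum_{k=2}^d\frac{(w_k-z_k)^2}{\delta^2}.$$

Under the product probability density $\frac12W\,\mathbf 1\{|x_1|\le1\}\prod_k\psi(w_k)$, the mean of $\Psi$ is at most $dC_0^2$. By Chebyshev's inequality the box has probability at least $(3/4)^d$. Thus (8) and (9) give $\mathbb E_{P_s}[BW\Psi]\le C$ and $\mathbb E_{P_s}[BW]\ge c$.

There is therefore a constant $K=K(d,f)$ such that $g=BW(K^2-\Psi)$ has $\mathbb E_{P_s}g\ge1$ for every centre.

The function $g$ is a polynomial in $x$ of degree at most $2\omega+2dJ+4\le N$ in each variable. Since $|w_k|\le2/s\le N^C$, Lemma A.4 gives $\|g\|_\infty\le N^{CJ}$. By Lemma A.1,

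$$|\mathbb E_Qg-\mathbb E_{P_s}g|\le e^{C(\omega^2/N+J\log N)}\|p_Q-p_{P_s}\|_1\le e^{C_A\Lambda}\|p_Q-p_{P_s}\|_1.$$

So if $\|p_Q-p_{P_s}\|_1<e^{-C_A\Lambda}$, the support of $Q$ meets the ellipsoid $\{\Psi<K^2\}$ at every centre.

**A chain cannot meet all the ellipsoids.** Suppose such a $Q$ belongs to $\mathcal H$. Take $z_1=0$, and let $(z_2,\dots,z_d)$ range over a grid of spacing $3K\delta$ in $[-L/2,L/2]^{d-1}$. We obtain $M\ge(J/(3K))^{d-1}$ support points with $|x_1|<K/\omega$. Any two differ by more than $K\delta$ in some $w_k$.

By (7), the points $(\pm2K/\omega,0,\dots,0)$ are also centres for large $N$. They give two further support points, one with $x_1>K/\omega$ and one with $x_1<-K/\omega$. At both of these, every $|x_k|$ is at most $H=3K/\omega+sK\delta$.

Since the support is a chain, all $M$ points lie between these two. List the $M$ points in chain order. Each $x_k$ has total variation at most $2H$ along the list, so each $sw_k$ has total variation at most $4H$. Hence

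$$(M-1)sK\delta\le4dH,\qquad\text{that is,}\qquad M-1-4d\le\frac{12d}{s\omega\delta}.$$

As $M\to\infty$ and $\delta J^{d-1}=J^\beta$, it follows for large $N$ that

$$s\omega J^\beta\le24d(3K)^{d-1}.$$

But (6) gives $s\omega J^\beta\ge A^\beta/9$. This is a contradiction once $A$ is large in terms of $d$ and $K$. Thus $\Delta(P_s)\ge e^{-C_A\Lambda}$. Since $\log m=o(\Lambda)$, Proposition 3.1 completes the proof. ∎
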